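\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\defn}[1]{\textbf{\textit{#1}}}

\title{Complexity of Impartial Motion Planning with Longer Ko Rules:\\
Gadgets, Geography, and Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In impartial motion planning through gadgets, two players take turns moving one shared robot, and a ko rule stops them from undoing each other's moves. We ask how the complexity of this game depends on how far back the ko rule looks. Suppose that a move may not recreate any of the last $k$ positions. For every reversible deterministic tunnel gadget with interacting tunnels, we prove that deciding whether the first player can force a win is EXPTIME-complete for each fixed $k\ge2$, 2EXPTIME-complete when $k$ is given in binary, and only PSPACE-complete when $k=\infty$ (the superko rule). Combining superko with the original ko rule, which forbids consecutive uses of one gadget, makes the problem EXPSPACE-complete. Along the way, we prove that Undirected Vertex Geography, which is solvable in polynomial time, becomes EXPTIME-complete when visited vertices are released after $k$ moves, where $k$ is part of the input.
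\end{abstract}

\section{Introduction}

One expects a rule against repetition to make a game harder the more history it consults. This paper tests that expectation in a model of combinatorial motion planning, and finds that the complexity first rises and then falls.

In the \defn{motion-planning-through-gadgets framework} \cite{DGLR18,DHL20}, a robot walks through a network of finite-state gadgets, changing their states as it goes. Ani, Coulombe, Demaine, Diomidov, Gomez, Hendrickson, and Lynch \cite{ACD23} introduced an \defn{impartial} game in this framework: two players alternately move the same robot, and whoever cannot move loses. With reversible gadgets, each player could survive by undoing the opponent's last move. They therefore imposed a ko rule that forbids using the same gadget twice in a row, which we call \defn{gadget ko}. They proved the resulting game EXPTIME-complete for every reversible deterministic tunnel gadget with interacting tunnels.

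Gadget ko is one of many ways to prevent undoing. The ko rule of Go forbids recreating the position from two moves ago, and the superko rule forbids recreating any earlier position. Between them lies the \defn{memory-$k$ rule}, which forbids recreating any of the last $k$ positions. How does the complexity of the game depend on $k$? To our knowledge this question has not been studied, even for a token moving on an explicit undirected graph. Table~\ref{tab:results} answers it for all the gadgets covered by the theorem of Ani et al.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
Memory & Without gadget ko & With gadget ko\\\hline
$k\ge2$ fixed, or given in unary & EXPTIME-complete & EXPTIME-complete\\
$k$ given in binary & 2EXPTIME-complete & 2EXPTIME-complete\\
$k=\infty$ (superko) & PSPACE-complete & EXPSPACE-complete
\end{tabular}
\caption{Complexity of deciding whether Player 1 can force a win, for any one reversible deterministic tunnel gadget with interacting tunnels (Theorems~\ref{thm:finite}, \ref{thm:superko}, and~\ref{thm:both}). Systems need not be planar.}
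\label{tab:results}
\end{table}

\paragraph{Geography with finite memory.}
In Section~\ref{sec:geo}, we study the memory-$k$ rule on undirected graphs. The case $k=\infty$ is Undirected Vertex Geography, which reduces to maximum matching \cite{FSU93}. Several variants are known to be PSPACE-complete, including those with mis\`ere play \cite{RS15}, with passes \cite{BFT21}, or with a bounded number of visits per vertex \cite{FG21,TY26}. With finite memory, the forbidden vertices trail the token like the body in the one-player game Snake \cite{DO16}, and play can last forever. We show that this variant is EXPTIME-complete, even on bipartite graphs of bounded degree. Our reduction stores the tape of an alternating machine in the list of forbidden vertices. On a bipartite graph one player always has a matching strategy that cannot lose, so the reduction punishes a false claim about the tape by erasing the tape.

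\paragraph{From graphs to gadgets.}
In Section~\ref{sec:sim}, we transfer results about exponentially large graphs to gadgets. Universality theorems for gadgets \cite{Hen21} preserve the possible sequences of traversals. We need more, because the memory-$k$ rule counts moves and compares entire positions. We show that each gadget in our class realizes any connected bipartite graph whose neighbor lists are computed by a circuit, up to a uniform subdivision and harmless dead ends.

\paragraph{Motion planning with longer ko rules.}
In Section~\ref{sec:results}, we assemble Table~\ref{tab:results}. Forbidding repetition is a classical way to make games harder \cite{PM84}. Robson used it to raise EXPTIME-complete games to EXPSPACE-completeness \cite{Rob84}, and a conditional version of his rule, which refers to two special game variables, gives 2EXPTIME-completeness (see \cite{HD09}). Here a plain sliding window already gives 2EXPTIME-completeness, while superko brings the game down to PSPACE for all reversible gadgets. This upper bound is a short consequence of two known theorems: the solution of geography by matchings \cite{FSU93} and the quasi-NC matching algorithm of Svensson and Tarnawski \cite{ST17}. Because $\mathrm{PSPACE}\ne\mathrm{2EXPTIME}$, the drop from binary $k$ to $k=\infty$ is unconditional.

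\section{Gadget Model and Ko Rules}

We use the model of \cite{DGLR18,DHL20}. A \defn{gadget} has finitely many \defn{locations}, \defn{states}, and \defn{transitions}. A transition $(S,p)\to(S',p')$ lets a robot enter at location $p$ when the state is $S$ and leave at $p'$, changing the state to $S'$. A \defn{system} is a collection of gadgets with initial states, in which some locations are identified with one another, together with a starting location for the robot.

\begin{definition}
A gadget is \defn{deterministic} if at most one transition starts from each state--location pair, and \defn{reversible} if the reverse of each transition is a transition. It is a \defn{tunnel gadget} if its locations are paired into \defn{tunnels} and each transition leads from one end of a tunnel to the other. Its tunnels \defn{interact} if some transition through one tunnel changes whether another tunnel can be crossed in some direction.
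\end{definition}

A \defn{position} consists of the robot's location and the states of all gadgets. A \defn{move} performs one transition. The \defn{position graph} has the reachable positions as vertices and the moves as edges; it is undirected when the gadgets are reversible.

In the \defn{impartial motion planning game}, Player 1 (she) and Player 2 (he) move alternately, starting with Player 1. A player with no legal move loses, and infinite play is a draw. We say that a player \defn{wins} a game if that player can force a win. Our decision problem is always whether Player 1 wins.

\begin{definition}
For $k\in\{2,3,\dots,\infty\}$, the \defn{memory-$k$ rule} requires any two occurrences of the same position to be more than $k$ moves apart. The initial position counts as an occurrence. The case $k=\infty$ is \defn{superko}. The \defn{gadget ko} rule forbids two consecutive moves through the same gadget.
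\end{definition}

Gadget ko is in force only when we say so.

\section{Geography with Finite Memory}
\label{sec:geo}

In this section, we prove the lower bounds for games played on graphs. Gadgets return in Section~\ref{sec:sim}.

\subsection{Model}

In \defn{memory-$k$ geography}, the players alternately move a token along the edges of a finite simple undirected graph $H$, starting from a vertex $s$ and obeying the memory-$k$ rule. Losses and draws are as above. Since $k\ge2$, undoing the previous move is never legal.

\begin{theorem}[\cite{FSU93}]\label{thm:fsu}
Player 1 wins memory-$\infty$ geography if and only if every maximum matching of $H$ covers $s$.
\end{theorem}

The matching strategy behind this theorem partly survives with finite memory.

\begin{lemma}\label{lem:nolose}
If $H$ is bipartite, the player who wins with memory $\infty$ can avoid losing with every memory $k$.
\end{lemma}
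\begin{proof}
Fix a maximum matching $M$, chosen to miss $s$ if the winner is Player 2. The winner always moves along $M$. The play is then an alternating walk from $s$, and deleting closed subwalks, all of even length, leaves an alternating path.

The opponent therefore never reaches an uncovered vertex. If the winner is Player 1, switching $M$ along such a path would uncover $s$. If the winner is Player 2, the path would augment $M$.

Now suppose the opponent moves to $v$. By bipartiteness, each earlier visit to the partner of $v$ was made by the winner, directly after a visit to $v$. The move to $v$ was legal, so the reply is legal too.
\end{proof}

Thus on bipartite graphs, any hardness beyond matching must lie in telling a win from a draw.

Our constructions use long paths, which behave like slow edges.

\begin{lemma}\label{lem:path}
Let $P$ be a path of length at least $2$ from $u$ to $v\ne u$ whose interior vertices have degree $2$ and differ from $s$. Suppose the token is on $u$ and did not just arrive along $P$. If a player enters $P$, the moves up to $v$ are forced, and all are legal except possibly the last. If $P$ has odd length and the last move is illegal, the player who entered loses.
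\end{lemma}
\begin{proof}
The token cannot turn around, so interior vertices are visited only during traversals of $P$. Let $t$ be the current time. Each earlier traversal included a visit to $u$ at some time $t'<t$, and $t-t'>k$ because the current visit is legal. That traversal visited the interior vertex at distance $d$ from $u$ at time $t'\pm d$. The new visit is at time $t+d$, which is more than $k$ moves later. If $P$ has odd length, its first and last moves belong to the same player.
\end{proof}

\begin{definition}
For odd $\lambda$, a \defn{$\lambda$-stretch} of $H$ is obtained by replacing each edge by a path of length $\lambda$, and then attaching any number of pendant paths of even length to the resulting vertices. The start vertex is unchanged.
\end{definition}

\begin{lemma}\label{lem:stretch}
Geography with memory $k$ on a $\lambda$-stretch of $H$ has the same outcome as geography with memory $\max(2,\lfloor k/\lambda\rfloor)$ on $H$, where $\lfloor\infty/\lambda\rfloor=\infty$.
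\end{lemma}
\begin{proof}
Adding or removing moves that lose for the player who makes them does not change the outcome. A player who enters a pendant path gets stuck at its end, so we may delete these paths.

By Lemma~\ref{lem:path}, play now consists of traversals of subdivided edges, each of which passes the turn. Undoing is illegal in both games. A repetition after $r\ge3$ moves in $H$ corresponds to one after $\lambda r$ moves, and $\lambda r\le k$ exactly when $r\le\lfloor k/\lambda\rfloor$. So legal moves in $H$ correspond to completed traversals, and every other traversal loses for the player who begins it.
\end{proof}

We also need exponentially large graphs.

\begin{definition}
A \defn{succinct graph} is a simple bipartite graph with a start vertex, presented as follows. Vertices are named by bit strings of a common length. The edges at each vertex have distinct \defn{port} numbers in $\{1,\dots,\Delta\}$, where $\Delta$ is given in unary. A Boolean circuit maps a vertex and a port number to the neighbor across that port, or reports that there is none.
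\end{definition}

Our reductions use the following characterizations \cite{CKS81}: alternating polynomial space is EXPTIME, alternating exponential space is 2EXPTIME, and alternating exponential time is EXPSPACE.

We view an alternating machine as offering a family of \defn{menus} in each configuration, where a menu is a set of successor configurations. An existential configuration has one singleton menu per successor. A universal configuration has one menu containing all successors. An accepting configuration has the empty menu, and a rejecting configuration has no menus. Player 1 repeatedly picks a menu and Player 2 picks an element of it. The machine accepts if and only if Player 1 can force the empty menu.

\subsection{Shortest and Longest Memory}

The two extreme values of $k$ have short reductions.

\begin{lemma}\label{lem:two}
Memory-$2$ geography on succinct graphs is EXPTIME-hard.
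\end{lemma}
\begin{proof}
Take an alternating polynomial-space machine. Make a vertex for each configuration $y$, and a vertex $(y,B)$ adjacent to $y$ for each menu $B$ of $y$. Join $(y,B)$ to each $y'\in B$ by two separate paths of length $3$. Start at the initial configuration. This graph is bipartite, has bounded degree, and has a polynomial-size succinct description.

If the machine accepts, Player 1 moves from each $y$ to the menu prescribed by her winning strategy. Player 2 must take a path to an element of that menu, and he is eventually stuck.

Otherwise, Player 2 keeps returning the token to configurations from which Player 1 cannot force acceptance. If she moves from such a $y$ to $(y,B)$, then $B$ contains another such configuration, and he goes there. If she leaves $y$ along a path of length $3$, he returns to $y$ along its twin. He is never stuck.
\end{proof}

\begin{lemma}\label{lem:infty}
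Memory-$\infty$ geography on succinct graphs is PSPACE-hard.
\end{lemma}
\begin{proof}
Take a deterministic polynomial-space machine that halts on every input and moves its head at every step. As in \cite{LP82}, join each configuration to its successor by an undirected edge. The component of the initial configuration is a tree with exactly one halting configuration. Subdivide every edge once, and attach a leaf to each accepting configuration.

Player 1 makes all the choices in this tree. If the machine accepts, she walks to the attached leaf and wins. Otherwise every leaf of the tree is a configuration, and she ends up stuck at one.
\end{proof}

\subsection{Hardness for Long Finite Memory}

We reduce from the following relative of corridor tiling games \cite{Chl86}.

\begin{definition}
A \defn{queue game} has a finite alphabet $\Sigma$, a family $\delta(\alpha,\beta)$ of subsets of $\Sigma$ for each pair of letters, and an initial word $w_1\cdots w_W$ with $W\ge3$. When the word so far is $w_1\cdots w_t$, Player 1 picks $B\in\delta(w_t,w_{t+1-W})$ and Player 2 picks $w_{t+1}\in B$. A player with nothing to pick loses.
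\end{definition}

Queue games simulate alternating machines that use space $W-O(1)$, with $\Sigma$ and $\delta$ depending only on the machine. To see this, first convert the machine to one whose tape is a circle of $W$ cells and whose head always moves right. The new machine simulates one step per revolution, marking the old head position and holding one symbol in its finite control so that the mark can move left.

Let a letter consist of the state entered and the symbol written in one step. Each step reads the symbol written $W$ steps earlier, so its menus are determined by $w_t$ and $w_{t+1-W}$. The initial word lists the initial tape, with each symbol paired with the start state.

\begin{theorem}\label{thm:queue}
For every queue game, there is a bipartite graph with $O(W^2)$ vertices and degree $O(1)$ on which Player 1 wins memory-$4W$ geography if and only if she wins the queue game. The constants depend only on $|\Sigma|$.
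\end{theorem}
\begin{proof}
Let $k=4W$. The main vertices of the graph are \defn{records}, from which Player 1 moves, and \defn{steps}, from which Player 2 moves. Visiting a record writes a letter. Entering a step claims that certain records were visited recently, and Player 2 may challenge that claim.

\medskip\noindent\textbf{Records.}
Each record has a \defn{phase} modulo $2W+1$.
\begin{itemize}
\item The \defn{initial records} are $r_0,r_1,r_1',r_2,\dots,r_W$. The phase of each is its subscript, and a record with subscript $t\ge1$ carries the letter $w_t$. The token starts at $r_0$.
\item There is a \defn{working record} $(p,\alpha)$ for each phase $p$ and letter $\alpha$.
\end{itemize}

\noindent\textbf{Steps.}
Each step has a \defn{front} record and a set of \defn{successor} records. All but one also have a \defn{back} record. The front and back are the step's \defn{premises}.
\begin{itemize}
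\item The \defn{start step} has front $r_0$, no back, and successors $r_1$ and $r_1'$.
\item For each $1\le t<W$, each initial record $f$ of phase $t$, and each initial record $g$ of phase $t-1$, there is a \defn{loading step} with front $f$, back $g$, and the single successor $r_{t+1}$.
\item Let $f$ be $r_W$ or a working record, with phase $p$ and letter $\alpha$. Let $g\ne r_0$ be a record with phase $p+1-W$ and letter $\beta$. For each $B\in\delta(\alpha,\beta)$, there is a \defn{working step} with front $f$, back $g$, and successors $(p+1,\gamma)$ for $\gamma\in B$.
\end{itemize}
Join each step by an edge to its front and to each successor. Also join it to each premise by two separate \defn{challenge paths} of length $2W+1$. The graph is bipartite, with records and steps on opposite sides. Each phase has at most $|\Sigma|+2$ records, which gives the bounds on size and degree.

When the token is on a step, call a record \defn{recent} if it was visited at most $2W-1$ moves ago. By parity, any visit to a record that is not recent was at least $2W+1$ moves ago. Player 2 \defn{challenges} a premise by taking a challenge path to it. We have
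\[
(2W-1)+(2W+1)=k<(2W+1)+(2W+1).
\]
By Lemma~\ref{lem:path}, challenging a recent premise therefore loses. A challenge of any other premise can be completed legally, using a path along which the token did not just arrive.

\medskip\noindent\textbf{If Player 1 wins the queue game.}
She enters the start step, and then each loading step whose premises are the last two records visited. Later, when the records visited are $y_0,\dots,y_t$ with $t\ge W$, she enters the working step with front $y_t$, back $y_{t+1-W}$, and the set $B$ prescribed by her winning strategy.

The phase increases by one every two moves, so a step can recur only after $4W+2>k$ moves, and her moves are legal. All premises of her steps are recent. Player 2 cannot return along the edge to the front, and he loses if he challenges, so he must choose successors. Eventually she enters a step with no successors and wins.

\medskip\noindent\textbf{If Player 1 does not win the queue game.}
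We give Player 2 a strategy with which he is never stuck. The \defn{run} is the list $y_0,\dots,y_t$ of records visited since the last traversal of a challenge path, including the record where that traversal ended, if it ended at one. Before any such traversal, the run contains all records visited.

If Player 1 reaches a step along a challenge path, then the run is empty and no record is recent. If she reaches it along an edge, the recent records are exactly the last $W$ records of the run, or all of them if there are fewer.

Call a nonempty run \defn{honest} if it satisfies the following conditions, as far as it extends.
\begin{itemize}
\item For $j\le W$, $y_j$ is an initial record of phase $j$.
\item For $j>W$, $y_j$ is a working record of phase $j$.
\item If $t\ge W$, Player 1 cannot force a win in the queue game from the word spelled by $y_1,\dots,y_t$.
\end{itemize}
Player 2 maintains the invariant that, whenever the token is on a record, the run is honest or consists of a single record.

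By Lemma~\ref{lem:path}, he is never stuck inside a challenge path that Player 1 enters. So suppose the token arrives at a step $q$. If some premise of $q$ is not recent, he challenges such a premise, \emph{avoiding $r_0$ if he has a choice}. The new run is a single record.

Suppose instead that all premises of $q$ are recent. Then Player 1 came along an edge from $y_t$. If $t=0$, then $q$ has only one premise, so it is the start step and $y_0=r_0$. Hence the run is honest in every case.

We claim that $y_t$ is the front of $q$. Otherwise it is a successor of $q$, and there are two cases.
\begin{itemize}
\item If $q$ is a working step, its back has phase $t-W$. But recent records have phases among $t-W+1,\dots,t$, a contradiction.
\item If $q$ is the start step or a loading step, then $1\le t\le W$. Its premises lie in the run, so they are $y_{t-1}$ and, if $t\ge2$, $y_{t-2}$. The same is true of the step through which the token reached $y_t$. Start and loading steps are determined by their premises, so Player 1 has undone a move, which is illegal.
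\end{itemize}
This proves the claim.

If $t<W$, then $q$ is the start step or a loading step, and each of its successors keeps the run honest. If $t\ge W$, then $q$ is a working step, and comparing phases shows that its back is $y_{t+1-W}$. Its set $B$ is thus a legal choice in the queue game. Player 1 cannot force a win there, so some successor keeps the run honest.

It remains to check that Player 2 can move to such a successor \emph{legally}. Two visits to a record within an honest run are at least $4W+2$ moves apart. Two visits separated by two traversals of challenge paths are also at least $4W+2$ moves apart. So only the immediately preceding run, if there is one, can cause a conflict.

Suppose that run is nonempty. It ended when Player 1 moved along an edge to a step $q^*$ and Player 2 challenged $r_0$. The only records adjacent to a step with premise $r_0$ are $r_0,r_1,r_1',r_2$, so the run ended at one of these. It was not honest, since $r_0$ would then have been recent (recall that $W\ge3$). It was therefore a single record other than $r_0$. That record was not $r_2$, since Player 2 would then have challenged the front of $q^*$ instead.

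Hence the preceding run was just $r_1$ or just $r_1'$. At the start step, Player 2 chooses the other one, and no conflict occurs. He is never stuck, so Player 1 does not win.
\end{proof}

\begin{corollary}\label{cor:geo}
With $k$ part of the input, memory-$k$ geography on explicit graphs is EXPTIME-complete, even for bipartite graphs of bounded degree. On succinct graphs with $k$ in binary, it is 2EXPTIME-hard.
\end{corollary}
\begin{proof}
On an explicit graph, an alternating machine can play the game in polynomial space, because the currently forbidden vertices form a list without repetitions. For hardness, apply Theorem~\ref{thm:queue} to a fixed alternating polynomial-space machine for an EXPTIME-complete language.

For the second statement, use an alternating exponential-space machine. Name records and steps by their phases together with constantly many further bits. Name an interior vertex of a challenge path by the path and its index along it. These names have polynomial length. Each $w_t$ can be computed in polynomial time from $t$ and the machine's input, and hence so can the neighbors of each vertex.
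\end{proof}

\section{From Graphs to Gadgets}
\label{sec:sim}

In this section, we build a system of gadgets with a prescribed position graph.

\begin{theorem}\label{thm:sim}
Fix a reversible deterministic tunnel gadget $G$ with interacting tunnels. Given a succinct graph $H$ and an integer $\lambda_0$ in unary, we can construct in polynomial time an odd $\lambda\ge\lambda_0$ and a system of copies of $G$ whose position graph is a $\lambda$-stretch of the component of $H$ containing the start vertex. In this system, gadget ko forbids only undoing the previous move.
\end{theorem}

The theorem is the composition of Lemmas~\ref{lem:flip} and~\ref{lem:gadget}, which pass through an intermediate model.

\begin{definition}
A \defn{flip system} consists of a set of bits, an initial assignment, and a list of \defn{flips}. Each flip names one bit and has a \defn{guard}, which is a conjunction of literals on the \emph{other} bits. When the guard holds, the flip is \defn{enabled} and may negate its bit. The \defn{graph} of the system has the reachable assignments as vertices and the enabled flips as edges.
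\end{definition}

A flip does not affect its own guard, so this graph is undirected.

\subsection{Graphs to Flip Systems}

\begin{lemma}\label{lem:flip}
Given a succinct graph $H$, we can construct in polynomial time a flip system whose graph is the start component of $H$ with every edge replaced by a path of the same odd length. For each side of $H$ and each $i$, a single \defn{port flip} gives the first edge from every vertex on that side through its port $i$, if it has one. At most one port flip is enabled at each interior vertex of a path.
\end{lemma}
\begin{proof}
Call the side containing the start vertex the left side. Extend each vertex name by $\Delta$ bits listing the ports it has. If an edge has port $i$ at $u$ and port $j$ at $v$, let $F(u,i)=(v,j)$. Then $F(v,j)=(u,i)$, and $F$ has a polynomial-size circuit.

We work with \defn{cells}, each of which is blank or holds a value in $\{0,\dots,\Delta\}$. A cell is stored in $\Delta+1$ bits, all zero for blank and exactly one nonzero otherwise. Registers $U$ and $V$ of cells hold vertex names, and cells $I$ and $J$ hold ports. We take each gate in the circuit for $F$ to be a function of at most two cells.

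Starting with a left vertex $u$ in $U$ and all other cells blank, consider the following program. It uses Bennett's method of computing and uncomputing \cite{Ben73}.
\begin{enumerate}
\item Write any port $i$ of $u$ into $I$.
\item Write the gate values of $F(U,I)$ into fresh cells, copy the output to $(V,J)$, and erase the gate values in reverse order.
\item Write the gate values of $F(V,J)$ into fresh cells, erase $(U,I)$ using the output, and erase the gate values in reverse order.
\item Erase $J$.
\end{enumerate}
This is a fixed sequence of $T$ instructions, where instruction $t$ writes or erases one cell $c_t$. For $1<t<T$, the value written or erased is a fixed function of at most two other nonblank cells. Which cells are blank after instruction $t$ does not depend on the data.

Add a unary clock of $T-1$ bits, which reads $t$ when it holds $1^{t-1}0^{T-t}$. Initially the clock reads $1$, the start vertex is in $U$, and all other cells are blank. There are three kinds of flips.
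\begin{itemize}
\item For each $1<t<T$ and each combination of input values to instruction $t$, a flip negates the bit of $c_t$ for the resulting value. Its guard requires clock $t$, those input values, and zeros in the other bits of $c_t$.
\item For each port $i$, a port flip negates bit $i$ of $I$. Its guard requires clock $1$, zeros in the other bits of $I$, and that the name in $U$ lists port $i$. The port flips of the right side are the same with $J$, $V$, and clock $T$.
\item For each $t<T$, flips switch the clock between $t$ and $t+1$. There is one for each combination of contents of $c_t$ and $c_{t+1}$ in which these cells are blank or nonblank as they should be between instructions $t$ and $t+1$. Its guard specifies those contents and all the other clock bits.
\end{itemize}

An execution of the program passes through $2T$ assignments, two for each clock value $t$: one just before instruction $t$ and one just after. Before the instruction, the clock can go back but not forward. After it, the clock can go forward but not back. So every assignment other than the first and last has exactly two enabled flips, which lead to its neighbors in the execution. At most one of these is a port flip.

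The first assignment holds only $u$, and has one enabled flip per port of $u$. Likewise, the last holds only $v$, and has one per port of $v$. Every intermediate assignment contains all of $(u,i)$ or all of $(v,j)$, so different edges of $H$ give internally disjoint paths. Each has length $2T-1$.
\end{proof}

\subsection{Flip Systems to Gadgets}

We begin with an observation from \cite[Section~2.1]{DHL20}. Because $G$ is reversible and its tunnels interact, it has two distinct tunnels $a$ and $b$, each with a chosen forward direction, and states $1$ and $2$ such that:
\begin{itemize}
\item crossing $a$ forward changes state $1$ to state $2$, and
\item the forward direction of $b$ is closed in state $1$ and open in state $2$.
\end{itemize}

\paragraph{Corridors and spacers.}
A \defn{corridor} is a sequence of tunnels joined end to end, with nothing else attached at the joints. By determinism and reversibility, a robot at a joint can only undo its last move or continue into the next tunnel. A \defn{spacer} is tunnel $a$ of an otherwise unused copy of $G$ in state $1$.

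\paragraph{Valves.}
A \defn{valve} is a corridor with a \defn{rest} setting in which it can be crossed forward but cannot be entered at its far end. We adapt the one-directional edge of \cite[Lemma~4]{DHL20}. Take an otherwise unused copy of $G$ in state $1$. If $b$ is open backward in state $1$, the valve is $b$ reversed. Otherwise $b$ is closed in both directions, and the valve is $a$, then a spacer, then $b$.

\begin{lemma}\label{lem:gadget}
Given a flip system whose graph is simple, and $\lambda_0$ in unary, we can construct in polynomial time a system of copies of $G$ whose position graph is a $\lambda$-stretch of that graph, for some odd $\lambda\ge\lambda_0$. In this system, gadget ko forbids only undoing the previous move.
\end{lemma}
\begin{proof}
There is a central location called the \defn{hub}, where the robot starts, and a \defn{junction} for each bit. Every occurrence of a literal in a guard gets its own copy of $G$.

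As in the variable loops of \cite{ACD23}, we store a bit $x$ in the orientation of a \defn{loop}. This is a corridor from the junction of $x$ to itself, consisting of the following, in order:
\begin{itemize}
\item a reversed valve;
\item tunnel $a$ of the copy for each occurrence of $x$, and tunnel $a$ reversed of the copy for each occurrence of $\neg x$;
\item some spacers, and then a valve.
\end{itemize}
To represent $x=0$, put the first valve in its crossed setting and the last at rest. Put the copies for $x$ in state $1$ and those for $\neg x$ in state $2$. The loop can then be crossed forward, and the resulting setting represents $x=1$.

Because of the valves, the loop can be entered only forward when $x=0$ and only backward when $x=1$. In both settings, the copy for a literal is in state $2$ if the literal is true and in state $1$ if it is false. We initialize the loops according to the initial assignment.

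Each flip has a \defn{guard corridor} from the hub to the junction of its bit, consisting of the following, in order:
\begin{itemize}
\item two spacers;
\item for each literal of the guard, tunnel $b$ of its copy followed by a spacer;
\item some more spacers, and then a valve at rest.
\end{itemize}
Choose the numbers of spacers so that all guard corridors have the same length $A$, and all loops have the same odd length $L\ge\lambda_0$.

Identify each assignment with the position in which the robot is at the hub, the loops represent that assignment, and all guard corridors are uncrossed. Suppose the robot enters a guard corridor from such a position.

If the guard is false, the robot is blocked at the first false literal, after an even number of moves. This gives a pendant path of even length.

If the guard is true, the robot reaches the junction. The other guard corridors are closed there by their valves, so the only way onward is around the loop, in its one open direction. This loop shares no gadget with the guard corridor, because a guard does not mention its own bit. The robot therefore completes the loop, negating the bit. Now the only way onward is back through the same guard corridor, which restores that corridor's gadgets. This gives a path of length $\lambda=2A+L$ to the flipped assignment. Entering the same corridor from that assignment traces the same path backward.

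A position away from the hub determines the guard corridor in use, through the robot's location or the corridor's crossed valve. It also determines the value of every loop that the robot is not inside. So the paths just described are simple and internally disjoint, and they make up the whole position graph.

Finally, no location has two tunnel ends that belong to the same gadget. The only way to use a gadget twice in a row is thus to undo a move.
\end{proof}

\section{Impartial Motion Planning with Longer Ko Rules}
\label{sec:results}

In this section, we prove the results in Table~\ref{tab:results}.

\subsection{Complexity with Finite Memory}

\begin{lemma}\label{lem:upper}
For any finite set of gadgets, with or without gadget ko, deciding whether Player 1 wins under the memory-$k$ rule is in EXPTIME for $k$ in unary, in 2EXPTIME for $k$ in binary, and in EXPSPACE for $k=\infty$.
\end{lemma}
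\begin{proof}
A position has polynomial size. For finite $k$, an alternating machine plays the game while storing the last $k$ positions and the last gadget used, and accepts when Player 2 is stuck. It uses polynomial space for unary $k$ and exponential space for binary $k$. Under superko every play has at most exponential length, so the game can be played in alternating exponential time.
\end{proof}

\begin{theorem}\label{thm:finite}
For any reversible deterministic tunnel gadget with interacting tunnels, with or without gadget ko, deciding whether Player 1 wins under the memory-$k$ rule is
\begin{itemize}
\item EXPTIME-complete for each fixed $k\ge2$ and for $k$ given in unary, and
\item 2EXPTIME-complete for $k$ given in binary.
\end{itemize}
\end{theorem}
\begin{proof}
Membership is Lemma~\ref{lem:upper}. For fixed $k$, apply Theorem~\ref{thm:sim} with $\lambda_0=k$ to the graph $H$ of Lemma~\ref{lem:two}. By Lemma~\ref{lem:stretch}, the game has the same outcome as memory-$2$ geography on $H$. This also gives hardness for unary $k$.

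For binary $k$, apply Theorem~\ref{thm:sim} to the succinct graph of Corollary~\ref{cor:geo}, and set $k=4W\lambda$. By Lemma~\ref{lem:stretch}, the game has the same outcome as memory-$4W$ geography on that graph.

In both systems, gadget ko forbids only moves that are already illegal.
\end{proof}

\subsection{Complexity with Superko}

We use the following theorem, which extends the bipartite case due to Fenner, Gurjar, and Thierauf \cite{FGT16}.

\begin{theorem}[{\cite[Theorem~1.2 and Section~2.1]{ST17}}]\label{thm:st}
Whether an $N$-vertex graph has a perfect matching can be decided by circuits of size $N^{O(\log^2N)}$ and depth $O(\log^3N)$, which can be generated in space polylogarithmic in $N$.
\end{theorem}

\begin{lemma}\label{lem:pspace}
For any finite set of reversible gadgets, deciding whether Player 1 wins under superko, without gadget ko, is in PSPACE.
\end{lemma}
\begin{proof}
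Let $H$ be the graph of all positions, reachable or not, in which two distinct positions are adjacent when a move joins them. It is undirected, it has $N\le2^{\mathrm{poly}(n)}$ vertices for input size $n$, and adjacency can be tested in polynomial time. The game is memory-$\infty$ geography on $H$ from the initial position $s$. By Theorem~\ref{thm:fsu}, it suffices to compare the sizes of maximum matchings in $H$ and $H-s$.

A graph with $N$ vertices has a matching of size $j\le N/2$ if and only if adding $N-2j$ vertices, each adjacent to all the original ones, gives a graph with a perfect matching. For each $j$, we evaluate the circuit of Theorem~\ref{thm:st} depth-first, recomputing its gates and input bits whenever they are needed. This takes space $\mathrm{poly}(n)+\mathrm{polylog}(N)=\mathrm{poly}(n)$.
\end{proof}

This proof uses only that positions have polynomial size and that the move relation is symmetric and easy to test. For example, it still applies if the players share many robots, with the number at each location given in binary, and move any one of them on each turn.

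\begin{theorem}\label{thm:superko}
For any reversible deterministic tunnel gadget with interacting tunnels, deciding whether Player 1 wins under superko, without gadget ko, is PSPACE-complete.
\end{theorem}
\begin{proof}
Membership is Lemma~\ref{lem:pspace}. Hardness follows from Lemma~\ref{lem:infty}, Theorem~\ref{thm:sim}, and Lemma~\ref{lem:stretch}.
\end{proof}

\subsection{Complexity with Superko and Gadget Ko}

Gadget ko can also forbid a move that leads to a new position. We use this to give the edges of the position graph directions.

\begin{theorem}\label{thm:both}
For any reversible deterministic tunnel gadget with interacting tunnels, deciding whether Player 1 wins under superko together with gadget ko is EXPSPACE-complete.
\end{theorem}
\begin{proof}
Membership is Lemma~\ref{lem:upper}. For hardness, take an alternating exponential-time machine and apply the Cook--Levin construction, quantifying first over the players' choices and then existentially over the tableau. This gives a formula $Q_1x_1\cdots Q_Nx_N\,(C_1\wedge\dots\wedge C_M)$ of exponential size that is true exactly when the machine accepts. Each quantifier, and whether a given literal occurs in a given clause, can be computed in polynomial time from the indices. We may assume $Q_1=\exists$.

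We next apply the standard reduction to directed geography \cite{Sch78,LS80}, in a form with bounded degree. Each vertex is assigned to the player who will move from it.
\begin{itemize}
\item For each $i$, a vertex $d_i$ has arcs to literal vertices $x_i$ and $\neg x_i$. Both have arcs to $m_i$, which has an arc to $d_{i+1}$, or to $c_1$ if $i=N$.
\item There is a directed path $c_1\to\dots\to c_M$. From each $c_j$, another directed path runs through vertices $e_{j,z}$, one for each of the $2N$ literals $z$.
\item For each literal $z$, there is a directed path $h_{1,z}\to\dots\to h_{M,z}\to z$. There is an arc $e_{j,z}\to h_{j,z}$ whenever $z$ occurs in $C_j$.
\end{itemize}
Player 1 moves from the literal vertices, the $e_{j,z}$, and those $d_i$ with $Q_i=\exists$. Player 2 moves from the rest. Subdivide each arc whose ends belong to the same player. The result $D$ is bipartite, with in-degree and out-degree at most $2$, and the start vertex $d_1$ has no incoming arcs.

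Suppose the token must follow arcs and may not repeat a vertex. The players first choose which literals are true by visiting them. Player 2 then chooses a clause, and Player 1 must choose a literal $z$ in it. The token runs to $h_{M,z}$. If $z$ is true, Player 2 is stuck. Otherwise he moves to $z$, and Player 1 is stuck. So Player 1 wins exactly when the formula is true.

Let $H$ be the underlying undirected graph of $D$. At each vertex, give incoming arcs ports in $\{1,2\}$ and outgoing arcs ports in $\{3,4\}$. This is a succinct graph, and we apply Lemmas~\ref{lem:flip} and~\ref{lem:gadget} with one change. For each side of $H$, take the guard corridors of the port flips for ports $1$ and $2$. Replace their first spacers by $a$ reversed and by $b$, respectively, of one new copy of $G$ in state $2$.

Both of these tunnels are open in state $2$. The robot uses one guard corridor at a time and restores it on returning to the hub, so the position graph is unchanged. However, gadget ko now forbids leaving one of these two corridors and immediately entering the other.

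At an interior vertex of a subdivided edge, at most one port flip is enabled, so this new restriction can only close a pendant path. At a vertex of $H$, it prevents a robot that arrived through port $1$ or $2$ from leaving through the other. Undoing is also illegal, and $d_1$ has no incoming arcs. By induction, the edges of $H$ available to the robot are exactly the outgoing arcs of $D$. As in Lemma~\ref{lem:stretch}, entering a pendant path or heading for a visited vertex loses. So the game has the same outcome as directed geography on $D$.
\end{proof}

\section{Open Problems}

Lemma~\ref{lem:nolose} shows that, on a bipartite graph, changing the memory never turns a win into a loss. Is this true for all undirected graphs? Can a player who wins with memory $k$ fail to win with memory $k+1$?

Our systems are not planar. Does Table~\ref{tab:results} hold for planar systems? A crossover would have to preserve the position graph up to a stretch, which is more than reachability requires. Similarly, is memory-$k$ geography EXPTIME-complete on grid graphs?

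Our lower bounds need interacting tunnels, but Lemma~\ref{lem:pspace} does not. What is the complexity of the superko game for a reversible gadget with one tunnel, such as the 1-toggle?

\begin{thebibliography}{DGLR18}

\bibitem[ACD$^+$23]{ACD23}
Ani, Coulombe, Demaine, Diomidov, Gomez, Hendrickson, and Lynch.
Complexity of motion planning of arbitrarily many robots: Gadgets, Petri nets, and counter machines.
In \emph{Proceedings of SAND}, 2023. arXiv:2306.01193.

\bibitem[Ben73]{Ben73}
Bennett. Logical reversibility of computation.
\emph{IBM Journal of Research and Development}, 17(6), 1973.

\bibitem[BFT21]{BFT21}
Burke, Ferland, and Teng.
Winning the war by (strategically) losing battles: Settling the complexity of Grundy-values in undirected geography.
arXiv:2106.02114, 2021.

\bibitem[Chl86]{Chl86}
Chlebus. Domino-tiling games.
\emph{Journal of Computer and System Sciences}, 32(3), 1986.

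\bibitem[CKS81]{CKS81}
Chandra, Kozen, and Stockmeyer. Alternation.
\emph{Journal of the ACM}, 28(1), 1981.

\bibitem[DGLR18]{DGLR18}
Demaine, Grosof, Lynch, and Rudoy.
Computational complexity of motion planning of a robot through simple gadgets.
In \emph{Proceedings of FUN}, 2018. arXiv:1806.03539.

\bibitem[DHL20]{DHL20}
Demaine, Hendrickson, and Lynch.
Toward a general complexity theory of motion planning: Characterizing which gadgets make games hard.
In \emph{Proceedings of ITCS}, 2020. arXiv:1812.03592.

\bibitem[DO16]{DO16}
De Biasi and Ophelders. The complexity of Snake.
In \emph{Proceedings of FUN}, 2016.

\bibitem[FG21]{FG21}
Fox and Geissler. On the computational complexities of various geography variants.
arXiv:2108.09367, 2021.

\bibitem[FGT16]{FGT16}
Fenner, Gurjar, and Thierauf. Bipartite perfect matching is in quasi-NC.
In \emph{Proceedings of STOC}, 2016.

\bibitem[FSU93]{FSU93}
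Fraenkel, Scheinerman, and Ullman. Undirected edge geography.
\emph{Theoretical Computer Science}, 112(2), 1993.

\bibitem[HD09]{HD09}
Hearn and Demaine. \emph{Games, Puzzles, and Computation}. A K Peters, 2009.

\bibitem[Hen21]{Hen21}
Hendrickson. Gadgets and gizmos: A formal model of simulation in the gadget framework for motion planning.
Master's thesis, MIT, 2021.

\bibitem[LP82]{LP82}
Lewis and Papadimitriou. Symmetric space-bounded computation.
\emph{Theoretical Computer Science}, 19(2), 1982.

\bibitem[LS80]{LS80}
Lichtenstein and Sipser. GO is polynomial-space hard.
\emph{Journal of the ACM}, 27(2), 1980.

\bibitem[PM84]{PM84}
Pultr and Morris. Prohibiting repetitions makes playing games substantially harder.
\emph{International Journal of Game Theory}, 13(1), 1984.

\bibitem[Rob84]{Rob84}
Robson. Combinatorial games with exponential space complete decision problems.
In \emph{Proceedings of MFCS}, 1984.

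\bibitem[RS15]{RS15}
Renault and Schmidt. On the complexity of the mis\`ere version of three games played on graphs.
\emph{Theoretical Computer Science}, 595, 2015.

\bibitem[Sch78]{Sch78}
Schaefer. On the complexity of some two-person perfect-information games.
\emph{Journal of Computer and System Sciences}, 16(2), 1978.

\bibitem[ST17]{ST17}
Svensson and Tarnawski. The matching problem in general graphs is in quasi-NC.
In \emph{Proceedings of FOCS}, 2017. arXiv:1704.01929.

\bibitem[TY26]{TY26}
Tennenhouse and Yoshiwatari.
The computational complexity of Undirected Vertex Geography with maximum height 3.
arXiv:2611.24709, 2026.

\end{thebibliography}
\end{document}
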